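# The Exact Steepness of Measure-Preserving Generators — Gates, Layouts and Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator that turns Gaussian noise into a well-separated Gaussian mixture has to be steep. We determine how steep, including the leading constant, as the component variance $\sigma^2$ tends to zero. For every fixed finite mixture, the least steepness has order $\sigma e^{\ell^2/8\sigma^2}$, where $\ell$ is the longest edge of a minimum spanning tree of the modes. Apart from an explicit resonance, the leading constant is the value of a Gaussian partition problem on a covering graph of the modes. We solve this problem in closed form for almost every dataset, for equidistant modes, and for rings of Gaussians. The results hold for arbitrary norms and allow the latent dimension to equal the data dimension.

## 1 Introduction

A Generative Adversarial Network (GAN) produces samples by applying a generator to Gaussian noise. When the data have separated modes, the generator must cross the space between them quickly, or it will place too many samples there. The necessary speed is measured by its *steepness*.

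Anonymous (n.d.) introduced this term to study mode mixture. Their Theorem 4.2 concerns a kernel density estimate in $\mathbb R^n$ with bandwidth $h=\sqrt2\sigma$. It states a lower bound with exponent $\max_i|\bar x-x_i|^2/(nh^2)$, where $\bar x$ is the centroid of the modes $x_i$.

Sharper estimates are known for the Euclidean Lipschitz constant. For two modes at distance $\ell$ with weights $w_1,w_2$, Salmona et al. (2022) proved the lower bound
$$\sigma\exp\big(\ell^2/8\sigma^2-\Phi^{-1}(w_1)^2/2\big),$$
where $\Phi$ is the standard normal distribution function. For any set of modes of diameter $R$, Mikulincer & Shenfeld (2022, Theorem 2) gave a generator with constant at most $\sigma e^{R^2/8\sigma^2}$. These bounds meet for two modes of equal weight. Appendix A reviews further work and the origins of our tools.

Here we find the least steepness up to a factor $1+o(1)$, for any number of modes and any weights.

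### 1.1 Motivation

Consider eight Gaussians of equal weight on a ring, with neighbors at distance $\ell$. Cutting the ring into two arcs and applying Gaussian isoperimetry gives the lower bound $(2+o(1))\sigma e^{\ell^2/8\sigma^2}$. The correct constant turns out to be about $3.95$. The center of the ring carries so little mass that an efficient generator must unroll the ring, and it then cannot share one latent boundary between two gaps.

Three modes at the corners of an equilateral triangle behave differently. Their center carries enough mass for three latent regions to meet, and an efficient generator makes use of this. The constant therefore depends on the holes between the modes as well as on the gaps. Table 1 lists the resulting values.

Table 1: The limit of the least Euclidean steepness divided by $\sigma e^{\ell^2/8\sigma^2}$.

| Modes | Limit |
|---|---|
| Distinct pairwise distances; the longest spanning tree edge $ij$ splits the weight into $W$ and $1-W$ | $e^{-\Phi^{-1}(W)^2/2}/(2\sqrt{w_iw_j})$ |
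| $N$ equidistant modes, equal weights; $Z_i$ independent standard normal | $\sqrt\pi\,\mathbb E\max_{i\le N}Z_i/(N-1)$ |
| Regular $N$-gon, $N\ge5$, equal weights | $\frac N2\exp\big(-\frac12\Phi^{-1}(\frac{N-1}{2N})^2\big)$ |

### 1.2 Our Contributions

**A lower bound with the optimal constant.** We extract from any generator a labeled partition of the latent space whose interfaces bound the steepness from below (theorem 3.2).

**Generators that attain it.** We turn such a partition into a generator whose output law is exactly the mixture, tails included, without losing a constant factor (theorem 3.3).

**Closed formulas.** Section 4 proves table 1. It also gives the exact asymptotics of the max-norm steepness of Anonymous (n.d.) for almost every dataset.

## 2 Preparatory Work

Section 2.1 fixes the setting. Sections 2.2 and 2.3 introduce the objects that determine the exponent and the constant.

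### 2.1 How to Measure Steepness?

Fix distinct modes $x_1,\dots,x_N\in\mathbb R^n$, with $N\ge2$, and positive weights $w_i$ of sum one. Let
$$\mu_\sigma=\sum_{i=1}^N w_i\,\mathcal N(x_i,\sigma^2I_n),$$
and call its density $p_\sigma$. The noise prior $\gamma$ is standard Gaussian on $\mathbb R^d$, where $d\ge\max(n,2)$. We write $\varphi_k$ for the standard Gaussian density on $\mathbb R^k$, and set $\varphi=\varphi_1$ and $I=\varphi\circ\Phi^{-1}$. Distances, balls and $|\cdot|$ are Euclidean.

**Definition 2.1.** *Fix norms $\|\cdot\|_Z$ on $\mathbb R^d$ and $\|\cdot\|_X$ on $\mathbb R^n$, with duals $\|\cdot\|_{Z*}$ and $\|\cdot\|_{X*}$. The steepness $\mathcal S(g)$ of $g:\mathbb R^d\to\mathbb R^n$ is its Lipschitz constant for these norms. The least steepness is*
$$\mathcal S_\sigma=\inf\{\mathcal S(g):g_\#\gamma=\mu_\sigma\}.$$

With the $1$-norm on $\mathbb R^d$ and the $\infty$-norm on $\mathbb R^n$, we have $\mathcal S(g)=\operatorname{ess\,sup}\|J_g\|_{\max}$, the steepness of Anonymous (n.d.). Their Theorem 4.2 truncates the prior to a ball. A map of finite steepness on a ball has bounded range and cannot generate $\mu_\sigma$, so we use the untruncated prior of their Assumption 2.1.

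### 2.2 Which Gaps Between the Modes Matter?

Let $\ell$ be the least number such that joining all pairs of modes at distance at most $\ell$ gives a connected graph. Set
$$b=\frac\ell2,\qquad r_*=\frac{\ell}{\sqrt2},\qquad \varepsilon=\frac{\varphi(b/\sigma)}\sigma=\frac{e^{-\ell^2/8\sigma^2}}{\sqrt{2\pi}\,\sigma}.$$

**Definition 2.2.** *A pair $ij$ is a short edge if $|x_i-x_j|<\ell$. A pair $e=ij$ is a gate if $|x_i-x_j|=\ell$ and the closed ball with diameter $[x_i,x_j]$ contains no other mode. The midpoint, direction and capacity of a gate are*
$$m_e=\frac{x_i+x_j}2,\qquad \theta_e=\frac{x_j-x_i}{\ell},\qquad c_e=2\sqrt{w_iw_j}\,\|\theta_e\|_{X*}.$$
*The graph $\Gamma$ consists of the short edges and the gates.*

A pair at distance $\ell$ that is not a gate is joined by two short edges. Hence $\Gamma$ is connected. It has at least one gate, by the minimality of $\ell$.

### 2.3 Viewing Generators as Layouts of the Latent Space

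For $r>b$, let $U_r$ be the union of the open balls $B(x_i,r)$. It contains the edges of $\Gamma$, drawn as segments. Let $\Gamma_r$ be the graph whose vertices and edges are the lifts of those of $\Gamma$ to the universal cover of $U_r$. We call its vertices *labels*. A label above $x_i$ has *color* $i$. A closed walk of $\Gamma$ stays closed in $\Gamma_r$ exactly when it is contractible in $U_r$.

The *area* of a rectifiable hypersurface in the latent space, with unit normal $\nu$, is $\int\|\nu\|_{Z*}\varphi_d\,d\mathcal H^{d-1}$. Let $\operatorname{Per}(A)$ be the area of the reduced boundary of $A$, and $\operatorname{Per}(A,A')$ the area of the common reduced boundary of $A$ and $A'$. The Gaussian isoperimetric inequality (Borell, 1975) gives
$$\operatorname{Per}(A)\ge c_ZI(\gamma(A)),\qquad c_Z=\min_{|\nu|=1}\|\nu\|_{Z*},\tag{1}$$
with equality for suitable half-spaces.

**Definition 2.3.** *A layout in $\Gamma_r$ consists of:*

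- *a partition of $\mathbb R^d$ into finitely many sets $A_v$ of finite perimeter, indexed by labels, such that the sets of color $i$ have total $\gamma$-measure $w_i$;*
- *a path in $\Gamma_r$ between each pair of labels in use.*

*Let $N_e(v,v')$ count the lifts of the gate $e$ on the path between $v$ and $v'$. The load on $e$ and the least congestion are*
$$P_e=\sum_{\{v,v'\}}N_e(v,v')\operatorname{Per}(A_v,A_{v'}),\qquad \Lambda_r=\inf_{\text{layouts in }\Gamma_r}\ \max_e\frac{P_e}{c_e}.$$

The number $\Lambda_r$ does not depend on $\sigma$.

## 3 The Least Steepness — Lower and Upper Bounds

We call the modes *resonant* if some two or three of them have a smallest enclosing ball of radius exactly $r_*$. All proofs for this section are in appendix B.

**Theorem 3.1.** *For every mixture and every $r>r_*$,*
$$0<\Lambda_r\le\liminf_{\sigma\to0}\varepsilon\mathcal S_\sigma\le\limsup_{\sigma\to0}\varepsilon\mathcal S_\sigma\le\Lambda_{r_*}<\infty.$$
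*If the modes are not resonant, then*
$$\mathcal S_\sigma=(1+o(1))\,\sqrt{2\pi}\,\Lambda_{r_*}\,\sigma\exp\Big(\frac{\ell^2}{8\sigma^2}\Big).$$

### 3.1 From Generators to Layouts

The radius $r_*$ has the following interpretation. A generator of steepness $O(1/\varepsilon)$ spends latent mass of order at least $\varepsilon$ near an interface, and of order at least $\varepsilon^2$ near a junction of codimension two. On the exponential scale, the data density falls to $\varepsilon$ at distance $b$ from the modes and to $\varepsilon^2$ at distance $r_*$. Thus junctions should be able to fill only those cycles that contract in $U_{r_*}$. The next theorem makes this precise.

**Theorem 3.2.** *For every $r>r_*$, we have $\liminf_{\sigma\to0}\varepsilon\mathcal S_\sigma\ge\Lambda_r$.*

### 3.2 From Layouts to Generators

Conversely, we thicken the interfaces of a layout and send them through the gates at the highest permitted speed. The resulting density stays below $p_\sigma$. Reserved unbounded regions of the latent space then supply exactly what is missing.

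**Theorem 3.3.** *We have $\limsup_{\sigma\to0}\varepsilon\mathcal S_\sigma\le\Lambda_{r_*}$.*

## 4 Evaluating the Constant

We now solve the partition problem in three models. None of the three results needs a separate assumption on resonance. Their proofs are in appendix B.5.

### 4.1 Model 1: The Modes Are in General Position

**Corollary 4.1.** *Suppose that there is only one gate $e=ij$, as is the case when all pairwise distances differ. Let $W$ be the weight of either component of $\Gamma-e$. Then*
$$\mathcal S_\sigma\sim\frac{c_Z\,\sigma}{2\sqrt{w_iw_j}\,\|\theta_e\|_{X*}}\exp\Big(\frac{\ell^2}{8\sigma^2}-\frac{\Phi^{-1}(W)^2}2\Big).$$
*In particular, for $d=n$, equal weights, bandwidth $h=\sqrt2\sigma$ and the max norm of the Jacobian,*
$$\mathcal S_\sigma\sim\frac{Nh}{2\sqrt{2n}\,\|\theta_e\|_1}\exp\Big(\frac{\ell^2}{4h^2}-\frac{\Phi^{-1}(W)^2}2\Big).$$

For two modes, this exponent is $n$ times the centroid exponent of Anonymous (n.d.). The Euclidean constant exceeds that of Salmona et al. (2022) by the factor $1/(2\sqrt{w_1w_2})$.

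### 4.2 Model 2: The Modes Are Equidistant

**Corollary 4.2.** *For $N$ equidistant modes with equal weights and Euclidean norms,*
$$\mathcal S_\sigma\sim\frac{\sqrt\pi\,\mathbb E\max_{i\le N}Z_i}{N-1}\,\sigma e^{\ell^2/8\sigma^2},$$
*where the $Z_i$ are independent standard normal variables. For $N=3$ the constant is $3/4$.*

### 4.3 Model 3: The Modes Form a Ring

**Corollary 4.3.** *For the vertices of a regular $N$-gon, $N\ge5$, with equal weights and Euclidean norms,*
$$\mathcal S_\sigma\sim\frac{N\sigma}2\exp\Big(\frac{\ell^2}{8\sigma^2}-\frac12\Phi^{-1}\Big(\frac{N-1}{2N}\Big)^2\Big).$$

For these rings in the plane, the true exponent is smaller than the centroid exponent. With the untruncated prior, the distance to the centroid can therefore err in either direction.

## 5 Conclusion

The least steepness of a generator is governed by three features of the data. The longest spanning tree edge fixes the exponent, the weights at the gates fix their capacities, and the holes that survive at radius $\ell/\sqrt2$ decide which latent partitions are available. Outside the resonant case, these features determine the steepness up to $1+o(1)$. Appendix C describes what remains open.

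## References

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

Anonymous. Magnifying the three phases of GAN training — fitting, refining and collapsing. Manuscript under double-blind review, n.d.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

A. Braides, S. Conti, and A. Garroni. Density of polyhedral partitions. *Calculus of Variations and Partial Differential Equations*, 56, 2017.

G. Canevari and G. Orlandi. Lifting for manifold-valued maps of bounded variation. arXiv:1907.06395, 2019.

M. Gwóźdź. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052, 2026.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

T. Issenhuth, U. Tanielian, J. Mary, and D. Picard. Unveiling the latent space geometry of push-forward generative models. In *ICML*, 2023.

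H. Knothe. Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4, 1957.

G. Menz and A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Annals of Probability*, 42, 2014.

D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382, 2022. We quote the revised version.

E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Annals of Mathematics*, 195, 2022.

J. Moser. On the volume elements on a manifold. *Transactions of the American Mathematical Society*, 120, 1965.

C. Rourke and B. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? In *NeurIPS*, 2022.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

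U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: A no GAN's land. In *ICML*, 2020.

## A Additional Literature Review

**Limits of generators.** Tanielian et al. (2020) used Gaussian isoperimetry to bound the mass generated between modes. Tam et al. (2026) combined it with the coarea formula to bound moments of the Jacobian. Issenhuth et al. (2023) associated latent partitions with generators and applied the multi-bubble theorem of Milman & Neeman (2022) to their precision. Layouts develop that idea by adding capacities and a covering graph.

**Transport and metastability.** Besides the heat-flow bound quoted above, Gwóźdź (2026) gives dimension-free estimates for optimal transport onto Gaussian mixtures. That a barrier height gives the exponent, while the saddles give the prefactor, is familiar from Eyring–Kramers formulas for functional inequalities (Menz & Schlichting, 2014). Theorem 3.1 is an analogue for Lipschitz transport.

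**Tools.** Lifting a map after cutting along the shadow of a codimension-two set is a known technique; see Canevari & Orlandi (2019). Lemma B.2 combines the methods of Knothe (1957) and Moser (1965). Our thickening of interfaces is a version of the handle decomposition of a triangulation (Rourke & Sanderson, 1972).

## B Proofs to Theorems

Throughout, $\sigma\to0$, and constants do not depend on $\sigma$. We use the coarea formula and the standard slicing and trace properties of sets of finite perimeter (Ambrosio et al., 2000). PL means continuous and affine on each of finitely many polyhedra.

### B.1 The Lower Bound

*Proof of theorem 3.2.* Take a sequence $\sigma\to0$ and generators $g=g_\sigma$ with $\varepsilon\mathcal S(g)\to\lambda<\infty$. We show that $\Lambda_r\le\lambda$.

Put $D(x)=\min_i|x-x_i|$. For fixed $s>0$,
$$\mu_\sigma(D\ge s)\le\sigma^{-O(1)}e^{-s^2/2\sigma^2}.\tag{2}$$
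This is $o(\varepsilon)$ if $s>b$, and $o(\varepsilon^2)$ if $s>r_*$.

**Step 1: Colors.** Choose $\eta>0$ with $b+3\eta<r_*$, so small that the closed balls of radius $b+3\eta$ about the modes have two properties. Two of them meet only if their centers are within distance $\ell$. The intersection of the two balls of a gate, which we call its *lens*, meets no third ball.

By (2) and coarea, there is $\varrho\in(b+\eta,b+2\eta)$ such that $E_1=\{D\circ g\ge\varrho\}$ has measure and perimeter $o(1)$.

For a gate $e=ij$, put $t_e=\sigma^2\log(w_i/w_j)/\ell$. Uniformly for $|t-t_e|\le\sigma^3$, the integral of $p_\sigma$ over the section $\langle x-m_e,\theta_e\rangle=t$ of the lens is at most
$$\frac{w_i}\sigma\varphi\Big(\frac{b+t}\sigma\Big)+\frac{w_j}\sigma\varphi\Big(\frac{b-t}\sigma\Big)+o(\varepsilon)=(2\sqrt{w_iw_j}+o(1))\varepsilon.$$
Also $\|\nabla\langle g,\theta_e\rangle\|_{Z*}\le\mathcal S(g)\|\theta_e\|_{X*}$. Coarea therefore provides one such section $H_e$ with
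$$\operatorname{area}(g^{-1}(H_e))\le\lambda c_e+o(1).\tag{3}$$

Color the points of $\{D\le\varrho\}$ as follows. In a lens, use the mode on the same side of $H_e$. Elsewhere, use the index minimizing $|x-x_i|^2+\zeta_i$. Here $\zeta\in[0,\sigma]^N$ is chosen, again by coarea, so that all the separating hyperplanes have preimages of finite area.

For small $\sigma$, the two rules agree near the boundary of each lens, and points of color $i$ lie within $b+3\eta$ of $x_i$. Colors $i,j$ can meet only if $|x_i-x_j|\le\ell$. The two colors of a gate $e$ meet only on $H_e$. Give $z\notin E_1$ the color of $g(z)$. Color $i$ then has measure $w_i+o(1)$.

**Step 2: Labels.** Fix $r_0\in(r_*,r)$ and a closed latent ball $B$. Put $\vartheta=c\varepsilon$, with $c>0$ so small that $g$ varies by less than $r-r_0$ on balls of radius $\vartheta$. Take a maximal $2\vartheta$-separated subset $z_1,\dots,z_k$ of $B\setminus g^{-1}(U_r)$. The balls $B(z_j,\vartheta)$ are disjoint and are mapped outside $U_{r_0}$. By (2), $k\vartheta^d=o(\varepsilon^2)$, so
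$$k\vartheta^{d-2}=o(1).$$

If $d=2$, then $k=0$ eventually, and we take any $z_0\in B$. If $d\ge3$, averaging over $z_0\in B$ gives a point with
$$\sum_j\big(\vartheta/|z_j-z_0|\big)^{d-2}=o(1).$$
Consider the open cones with apex $z_0$ circumscribed about the balls $B(z_j,3\vartheta)$. Inside $B$, their total volume and lateral area are $o(1)$. For $z\in B$ outside the cones, $g$ maps $[z_0,z]$ into $U_r$.

Let $E$ be the union of $E_1$, the cones and $\mathbb R^d\setminus B$. Taking $B$ centered at the origin and growing slowly enough, we get $\gamma(E)+\operatorname{Per}(E)=o(1)$.

The set $\{z:g([z_0,z])\subset U_r\}$ is open and star-shaped, and contains the closure of $\mathbb R^d\setminus E$. On it, $g$ has a lift $\tilde g$ to the universal cover of $U_r$. For $z\notin E$ of color $i$, lift the segment from $g(z)$ to $x_i$, starting at $\tilde g(z)$. Call its endpoint $v(z)$. Locally the color determines this label. By compactness, finitely many labels occur and their cells have finite perimeter.

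Suppose colors $i,j$ meet. If $ij$ is an edge of $\Gamma$, the two labels are joined by a lift of that edge, because $B(x_i,r)\cup B(x_j,r)$ is star-shaped. Otherwise, a third mode lies in the closed ball with diameter $[x_i,x_j]$. The three balls of radius $r$ then share the midpoint, so the labels are joined by lifts of two short edges.

**Step 3: Truncation.** Let $\rho(v,v')$ be the least number of gates on a path between two labels, or $\infty$ if there is no path. Give $E$ an extra label at infinite distance from all others. Fix a large integer $K$ and put $\rho_K=\min(\rho,K^2)$. By (3), for small $\sigma$,
$$\sum_{\{v,v'\}}\rho_K(v,v')\operatorname{Per}(A_v,A_{v'})\le C.\tag{4}$$
Here and for the rest of this proof, $C$ is independent of $K$.

For independent $Z,Z'\sim\gamma$, this implies $\mathbb E\rho_K(v(Z),v(Z'))\le C$. Indeed, change $Z$ into $Z'$ one coordinate at a time. A jump at position $t$ on a coordinate line is crossed with probability $2\Phi(t)\Phi(-t)\le C\varphi(t)$, so slicing bounds each step by a multiple of (4).

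Hence some label $v_0$ satisfies $\mathbb E\rho_K(v(Z),v_0)\le C$. For large $K$, it is not the extra label. The sets $D_j=\{z:\rho(v(z),v_0)>j\}$, for $K\le j<K^2$, contain $E$ and satisfy
$$\gamma(D_j)\le C/K,\qquad\sum_j\operatorname{Per}(D_j)\le C.$$
Since $\sum_j1/j\ge\log K$, we may fix $j$ with $j\operatorname{Per}(D_j)\le C/\log K$.

**Step 4: Restoring the weights.** Divide $\mathbb R^d$ by coordinate quantiles into $q^d$ boxes of equal measure. Each has perimeter $O(q^{1-d})$. For each color, add to $D_j$ a box containing at least a fraction $q^{-d}$ of that color. Call the result $D'$. If $q\to\infty$ slowly enough, the added measure and perimeter are $o(1)$, and color $i$ has measure less than $w_i$ outside $D'$.

Cut $D'$ by hyperplanes $z_1=\text{const}$ into $N$ pieces that supply the missing weights. Give the $i$th piece a label of color $i$ within $\rho$-distance $N$ of $v_0$. By the divergence theorem, each cut has area at most
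$$C\Big(\operatorname{Per}(D')+\int_{D'}|z_1|\,d\gamma\Big)\le C/\log K+o(1).$$

Join each pair of labels by a path with the fewest gates, using the direct edge whenever it is such a path. Interfaces outside $D'$ contribute at most $\lambda c_e+o(1)$ to $P_e$. Paths for interfaces on the boundary of $D'$ have at most $j+N$ gates, and those inside $D'$ have at most $2N$. We have obtained a layout with
$$P_e\le\lambda c_e+C/\log K+o(1).$$
Let $\sigma\to0$, and then $K\to\infty$. □

### B.2 Three Auxiliary Maps

Let $\mathcal O=[0,\infty)^d$. Define $\beta(t)=t$ for $t\le0$ and $\beta(t)=2\Phi(t)-1$ for $t\ge0$. Scalar functions act on vectors coordinatewise.

**Lemma B.1.** *The map $\mathsf K(t)_j=\sum_l\min(t_j,t_l)$ is a PL homeomorphism from the simplex $\{t\in[0,\infty)^k:\sum t_j\le1\}$ onto $[0,1]^k$, with constant Jacobian. For each $\delta>0$, every $k$-simplex has a PL embedding into $\mathbb R^k$ that sends its uniform law to a density at most $(1+\delta)\varphi_k$.*

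*Proof.* Where $t_1\ge\dots\ge t_k$, we have $\mathsf K_1=\sum t_j$, $\mathsf K_j-\mathsf K_{j+1}=j(t_j-t_{j+1})$ and $\mathsf K_k=kt_k$. This part of the simplex is thus mapped linearly onto the corresponding part of the cube. Symmetry gives the first claim.

For the second, follow $\mathsf K$ by the quantile function of a step density that is positive on a bounded interval, zero elsewhere, and at most $(1+\delta)^{1/k}\varphi$. □

A family of functions $h=h_\sigma$ on $\mathbb R^d$ is *tame* if $h\ge c>0$ and $h$ is a sum of $O(1)$ terms $f\mathbf 1_Q$ of the following kind. The set $Q$ is a convex polyhedron, possibly unbounded, with $O(1)$ facets. On $Q$, we have $|f|=O(1)$ and $\operatorname{Lip}f=O(1/\sigma)$.

**Lemma B.2.** *Let $d\ge2$.*

*(a) If $\int h\,d\gamma=1$ and $\|h-1\|_\infty+\operatorname{Lip}h=o(1)$, then $h\gamma$ is the image of $\gamma$ under a map with Lipschitz constant $1+o(1)$ for $\|\cdot\|_Z$.*

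*(b) If $h_0,h_1$ are tame and have the same $\gamma$-integral, there is a map $T$ with $T_\#(h_0\gamma)=h_1\gamma$ and $\operatorname{Lip}T\le e^{O(1/\sigma)}$ that fixes $\partial\mathcal O\cap[0,1]^d$ pointwise.*

*Proof.* For a bounded Lipschitz function $f$ of Gaussian mean zero, set
$$f_k=\mathbb E[f\mid\xi_1,\dots,\xi_k]-\mathbb E[f\mid\xi_1,\dots,\xi_{k-1}],$$
$$V_k(\xi)=\frac1{\varphi(\xi_k)}\int_{-\infty}^{\xi_k}f_k(\xi_1,\dots,\xi_{k-1},s)\varphi(s)\,ds.$$
Then $\operatorname{div}(\varphi_dV)=f\varphi_d$. Since $f_k$ has mean zero in $\xi_k$, the Gaussian tail bound gives $|V_k|\le C\|f\|_\infty/(1+|\xi_k|)$. The same bound applies to derivatives in the other variables, with $\operatorname{Lip}f$ in place of $\|f\|_\infty$. Together with $\partial_kV_k=\xi_kV_k+f_k$, this gives
$$\|V\|_\infty\le C\|f\|_\infty,\qquad\operatorname{Lip}V\le C(\|f\|_\infty+\operatorname{Lip}f).$$
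If $f$ vanishes on a half-space $\{\xi_1\le A\}$, so does $V$.

Suppose $f=h_0-h_1$, where $h_0,h_1$ are Lipschitz and bounded above and below by positive constants. Then $h_s=(1-s)h_0+sh_1$ solves the continuity equation for the bounded Lipschitz field $V/h_s$, with reference measure $\gamma$. The flow of this field sends $h_0\gamma$ to $h_1\gamma$. Grönwall's inequality proves (a).

For (b), we first remove the jumps. Choose a unit vector whose entries, and whose angles with all the $O(1)$ facet hyperplanes, are bounded below by a positive constant. Use orthonormal coordinates $(y,t)$, with $t$ along this vector. Then $\partial\mathcal O$ is the graph of an $O(1)$-Lipschitz function of $y$. Fix $A>\sqrt d$, and let $a(y)$ be that function clipped to $[-A,A]$.

Take smooth $\chi_\pm\ge0$ supported in $\pm(A+1,A+2)$, with $\int\chi_\pm\varphi=1$. Let $c$ be a common lower bound for $h_0,h_1$. For $h\in\{h_0,h_1\}$ put
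$$\hat h(y,t)=c+\chi_-(t)\int_{-\infty}^{a(y)}(h(y,s)-c)\varphi(s)\,ds+\chi_+(t)\int_{a(y)}^\infty(h(y,s)-c)\varphi(s)\,ds.$$
A polyhedron $Q$ meets each line in an interval whose finite endpoints are $O(1)$-Lipschitz in $y$. Consequently
$$\Big|\nabla_y\int_{-\infty}^th(y,s)\varphi(s)\,ds\Big|\le\frac{C\varphi(t)}\sigma\qquad\text{for }t\le O(1),\tag{5}$$
and symmetrically for upper tails. Thus $\hat h$ is bounded and $O(1/\sigma)$-Lipschitz, and also satisfies (5).

On each line, let $t\mapsto t'$ be the increasing transport from $h\varphi$ to $\hat h\varphi$. It fixes $a(y)$. Both densities are comparable to $\varphi$, so $\Phi(t')\asymp\Phi(t)$ and $\Phi(-t')\asymp\Phi(-t)$. Concavity and symmetry of $I$ give $\varphi(t')\asymp\varphi(t)$. Differentiate the identity defining $t'$, using lower tails for $t\le0$ and upper tails otherwise. By (5), the map $(y,t)\mapsto(y,t')$ and its inverse are $O(1/\sigma)$-Lipschitz.

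It remains to transport $\hat h_0\gamma$ to $\hat h_1\gamma$ while fixing $B(0,A)$. Write $\hat h_0-\hat h_1=f_++f_-$, with $f_\pm$ supported in $\{\pm t>A\}$, and put $m=\int f_+\,d\gamma$. Take smooth bumps $\zeta_\pm$ of $\gamma$-integral one in $\{\pm t>A,\ y_1>A\}$. Then
$$\hat h_0-\hat h_1=(f_+-m\zeta_+)+(f_-+m\zeta_-)+m(\zeta_+-\zeta_-).$$
Each term has mean zero and vanishes on a half-space containing $B(0,A)$. Construct its field in coordinates adapted to that half-space, and add the three fields. The resulting flow fixes $B(0,A)$ and has Lipschitz constant $e^{O(1/\sigma)}$. □

**Lemma B.3.** *There is a Lipschitz map $\mathsf E:\mathcal O\to\mathbb R^d$ that equals $\beta$ on $\partial\mathcal O$ and sends $\gamma|_{\mathcal O}$ to $h\gamma$, for a fixed tame function $h$.*

*Proof.* We first map the unit sphere to the boundary of the cross-polytope. On the positive parts, define $\Theta_1(1)=1$ and
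$$\Theta_d(\omega\sin\alpha,\cos\alpha)=\big(t\,\Theta_{d-1}(\omega),1-t\big),\qquad t^{d-1}=\frac{\int_0^\alpha\sin^{d-2}}{\int_0^{\pi/2}\sin^{d-2}}.$$
Since $t\asymp\sin\alpha$ and $dt/d\alpha\asymp1$, induction shows that $\Theta_d$ is bi-Lipschitz. It preserves the uniform laws and the vanishing of each coordinate. Extend it by coordinate reflections.

The Schlegel diagram of the cross-polytope divides its positive facet into $2^d-1$ simplices. Let $\pi$ be the simplicial map sending them onto the other facets. It fixes the boundary of the positive facet. Write $\pi^+$ for $\pi$ followed by coordinatewise absolute value.

Use $\pi\circ\pi^+$ on one of these simplices and $\pi^+$ on the others. The result is continuous, because $\pi^+$ sends the boundaries of the simplices to points fixed by $\pi$. It fixes the boundary of the positive facet, and it covers every facet with positive constant density.

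Conjugate by $\Theta_d$ and extend homogeneously. This gives a Lipschitz map $\mathsf J:\mathcal O\to\mathbb R^d$ that fixes $\partial\mathcal O$. On every orthant, $\mathsf J_\#(\gamma|_{\mathcal O})$ is a positive multiple of $\gamma$.

Let $\mathsf J'(\xi)=-\mathsf J(-\xi)$ on $-\mathcal O$, and $\mathsf J'(\xi)=\xi$ elsewhere. Set $\mathsf E=\mathsf J'\circ\beta\circ\mathsf J$. The mass that $\mathsf J$ sends to $-\mathcal O$ ends as a positive multiple of $\gamma$ on every orthant. The mass it sends to another orthant, with positive coordinates indexed by $L$, has final density $c\prod_{k\in L}\varphi(\xi_k)^{-1}$ relative to $\gamma$ on
$$\{0<\xi_k<1\text{ for }k\in L,\quad\xi_k<0\text{ for }k\notin L\}.$$
The sum of these densities is tame. □

### B.3 The Upper Bound

*Proof of theorem 3.3.* We may assume $n=d$. Otherwise, embed the modes in $\mathbb R^d$ with the norm $\max(\|x\|_X,|x'|)$, and project the generator back to $\mathbb R^n$ at the end. The embedding changes neither the capacities nor $\Gamma_{r_*}$.

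Fix $\lambda>\Lambda_{r_*}$ and a layout with $P_e<\lambda c_e$ for every gate. We construct generators of steepness at most $(\lambda+o(1))/\varepsilon$.

**Step 1: A polyhedral latent space.** Divide the first coordinate plane into $\max(N,3)$ equal sectors. Rotate them so that their walls meet the interfaces of the layout in area zero.

Map each sector to a quadrant by rescaling the angle, then to a square by $2\Phi-1$, and then linearly to the rhombus spanned by the unit vectors on its walls. Apply $\Phi$ to the remaining coordinates and normalize the volume. This defines a homeomorphism $\kappa$ from $\mathbb R^d$ onto the interior of a polyhedron $M$ of volume one. It sends $\gamma$ to Lebesgue measure. It is Lipschitz, locally bi-Lipschitz, and smooth off the walls.

The outer tips of the rhombi, with all remaining coordinates maximal, provide $N$ corners $o_1,\dots,o_N$ of $M$. Put $\psi(s)=2\Phi(-s)$. Near each $o_i$, there are affine coordinates with origin $o_i$ in which $M$ is an orthant and
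$$\kappa(z)=\psi(z').\tag{6}$$
Here $z'$ is $z$ with its angle rescaled, so $z\mapsto z'$ has bounded derivative.

In $M$, latent area becomes the surface integral of $a(u,\nu)=\|D\kappa(\kappa^{-1}u)^\top\nu\|_{Z*}$. Replace this bounded function by its upper semicontinuous envelope on $M$. This changes it only on the walls and on $\partial M$.

Make the layout constant outside a large latent ball, at arbitrarily small cost, and transfer it to $M$. We use the following theorem of Braides et al. (2017). Given a finite partition of a bounded Lipschitz domain into sets of finite perimeter, there are polyhedral partitions and $C^1$ diffeomorphisms tending to the identity in $W^{1,\infty}$ such that the BV distance between each polyhedral partition and the deformed original tends to zero.

In particular, volumes converge, and the joint measures of position and normal on each interface converge weakly. By upper semicontinuity, we obtain a polyhedral partition that still satisfies $P_e<\lambda c_e$.

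At each $o_i$, cut off a tiny simplex $\Delta_i$ on which the coordinates in (6) sum to at most $\varrho<1$. Give it a label of color $i$. We call these disjoint simplices the *ends*.

The color volumes now have arbitrarily small errors, which we repair as in appendix B.1. In a grid of mesh $1/q$, erase for each color a cube containing volume at least $cq^{-d}$ of that color outside the ends. Leave the ends intact and refill the erased set by slabs. This costs $O(q^{1-d})$, and it restores the weights once the errors are below $cq^{-d}$. Thus we fix a large $q$ first and make the preceding approximations afterwards.

Triangulate the complement of the ends finely, respecting the labels. Triangulate each end as the cone from $o_i$ over its base. Simplices outside the ends are *ordinary*.

Each facet $F$ between different labels has a normal $\nu_F$, a Euclidean area $|F|$, and a path with $N_e(F)$ lifts of $e$. Upper Riemann sums of a bounded upper semicontinuous function converge to its integral. We can therefore choose numbers $a_F>\max_Fa(\cdot,\nu_F)$ and $\delta>0$ with
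$$(1+\delta)\sum_FN_e(F)\,a_F|F|<\lambda c_e,\qquad(1+\delta)(w_i-\operatorname{vol}\Delta_i)<w_i\tag{7}$$
for all $e$ and $i$.

**Step 2: Thickening the interfaces.** Put $\tau=\varepsilon e^{\alpha/\sigma^2}$. The small constant $\alpha>0$ is chosen in step 4.

We write each $u\in M$ as
$$u=(1-\tau)t+\tau y,$$
with $t,y$ in the same simplex as $u$. In an ordinary simplex with barycentric coordinates $u_k$, set $\tau y_k=\min(u_k,\vartheta)$, where $\vartheta$ makes these numbers sum to $\tau$. In a simplex containing $o_i$, first set $\tau y_{o_i}=\min(u_{o_i},\tau)$, and take any remaining amount from the other coordinates by the same rule. The rules agree on common faces.

Let the *center* of a face be $o_i$ if it contains $o_i$, and its barycenter otherwise. In an ordinary simplex, the possible pairs $(t,y)$ are those for which $t$ is supported on the vertices where $y$ is largest. In an end, either $y=o_i$, or $t$ is supported on the base vertices where $y$ is largest among base vertices.

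Hence the set $\mathcal W$ of possible pairs is a polyhedron independent of $\tau$. It is a union of products $\Sigma\times\Sigma'$, where $\Sigma$ is a face and $\Sigma'$ is a complementary simplex spanned by centers of a chain of faces containing $\Sigma$. We call such a product

- a *core* if $\dim\Sigma'=0$;
- a *prism* if $\dim\Sigma'=1$;
- a *junction* if $\dim\Sigma'\ge2$.

The map $u\mapsto(t,y)$ is a PL homeomorphism with derivative $O(1/\tau)$. On $\Sigma\times\Sigma'$, its inverse has Jacobian of order $\tau^{\dim\Sigma'}$. The cores in the $i$th end together form $\Delta_i\times\{o_i\}$. The segments $\Sigma'$ of the prisms form the *dual graph* in $M$.

**Step 3: The map outside the ends.** For each gate $e=ij$, choose $q_e$ with $\langle q_e,\theta_e\rangle=1$ and $\|q_e\|_X=1/\|\theta_e\|_{X*}$. Redraw the gate as the polygonal path
$$x_i\to m_e-\eta q_e\to m_e+\eta q_e\to x_j.$$
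Take $\eta>0$ so small that $\eta|q_e|^2\le b$ and that the middle segments avoid each other and the modes. This path lies in $U_b\cup\{m_e\}$ and is homotopic to the original edge in $U_{r_*}$.

Define a PL map $P$ on the dual graph. It sends the center of each $d$-simplex to the mode of its color. Across a facet with different labels, it follows the assigned path, doing so within a segment that lies in an ordinary simplex. It is constant on all other segments.

The labels provide a lift of $P$ to the universal cover of $U_{r_*}$. A map from a graph into a simply connected space is null-homotopic. By homotopy extension and relative PL approximation, $P$ extends to a PL map $P:M\to U_{r_*}$.

A *crossing* is a segment $J$ of the dual graph on which $P=m_e+s\,q_e$, with $s$ running affinely over $[-\eta,\eta]$. There is one for each passage through a gate. If $J$ belongs to the facet $F$, extend $s$ to an affine function that is constant on $F$.

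Choose a PL function $0\le\chi_J\le\eta/2$ on $M$ that equals $(\eta-|s|)/2$ on $J$, vanishes on the rest of the dual graph, and is supported close to $J$. The supports are disjoint. Define $k_J$ and $P_\sigma$ by
$$\frac{k_J|\nabla s|\,a_F}{\tau\|\theta_e\|_{X*}}=\frac\lambda\varepsilon,\qquad P_\sigma=P+\sum_J\operatorname{sign}(s)\min(k_J|s|,\chi_J)\,q_e.\tag{8}$$
Then $k_J\asymp e^{\alpha/\sigma^2}$. If the supports are small enough, the range of $P_\sigma$ lies in a fixed compact subset of $U_{r_*}$.

Next choose a fixed PL map $S:\mathcal W\to\mathbb R^d$ with the following prescribed values.

- On each ordinary core, $S$ is an embedding from lemma B.1, with $\delta$ as in (7).
- On $F\times J$, for a crossing $J$, set $S(t,y)=\Psi(t)+s(y)q_e$. Here $\Psi:F\to\theta_e^\perp$ is an embedding from lemma B.1.
- On $\Delta_i\times\{o_i\}$, set $S=\mathbf 1-\mathsf K(t)$. Here $\Delta_i$ is identified with the standard simplex by dividing its corner coordinates by $\varrho$.

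These compact polyhedra are disjoint, and $S$ is injective on each. Triangulate $\mathcal W$ so that their union is a full subcomplex on whose simplices $S$ is affine. Generic values at the remaining vertices make $S$ nonsingular on every $d$-simplex. Put
$$G(u)=P_\sigma(y)+\sigma S(t,y).$$

We bound the derivative. If $y\in\operatorname{supp}\chi_J$, the vertex opposite $F$ does not carry a largest coordinate of $y$. Hence $t\in F$, the point $u$ is within $O(\tau)$ of $F$, and $s(y(u))$ has gradient $\nabla s/\tau$. Wherever the term $k_Js$ in (8) is active,
$$D(G\circ\kappa)=\frac{k_J}\tau\,q_e\otimes D\kappa^\top\nabla s+O(1/\tau).$$
Elsewhere the derivative is $O(1/\tau)$. By (8) and the choice of $a_F$,
$$\|D(G\circ\kappa)\|_{Z\to X}\le(\lambda+o(1))/\varepsilon\quad\text{almost everywhere.}\tag{9}$$

**Step 4: Its density stays below the target.** Let $\bar p$ be the density of the image under $G$ of Lebesgue measure outside the end cores. We claim that
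$$\bar p\le(1-c)p_\sigma\tag{10}$$
for some fixed $c>0$.

The map $G$ is affine on each of $O(1)$ polytopes, each with $O(1)$ facets. In the coordinates $(t,y)$, its derivative is $A+\sigma B+k_JC$. The matrices come from a fixed finite list, $B$ is invertible, and $C$ has rank at most one. The determinant is therefore $R_0(\sigma)+k_JR_1(\sigma)$, for fixed polynomials $R_0\ne0$ and $R_1$ of degree at most $d$. Since $k_J$ grows faster than every power of $1/\sigma$, its modulus is at least $c\sigma^d$.

It follows that $\bar p$ is a sum of $O(1)$ nonnegative multiples of indicators of polytopes. Prisms contribute $O(\tau\sigma^{-d})$, and junctions contribute $O(\tau^2\sigma^{-d})$.

Call the part of $F\times J$ where $k_J|s|\le\chi_J$ *fast*. On the rest of $F\times J$, we have $P_\sigma=m_e+s'q_e$ with $\eta/2\le|s'|\le\eta$. Thus the prisms outside their fast parts are mapped into $U_{b_1}$, for a fixed $b_1<b$. Junctions are mapped into $U_{r_1}$, for a fixed $r_1<r_*$. Neither radius depends on $\alpha$. On $U_s$, we have $p_\sigma\ge c\sigma^{-d}e^{-s^2/2\sigma^2}$. Both contributions are therefore $o(p_\sigma)$, uniformly, once
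$$0<\alpha<\min\Big(\frac{b^2-b_1^2}2,\frac{r_*^2-r_1^2}4\Big).$$

On a fast part, $G=m_e+s'q_e+\sigma\omega$, where $s'=(1+k_J+\sigma)s$ and $\omega=\Psi(t)$. Here $|s'|\le\eta$, and $\omega\in\theta_e^\perp$ is bounded. The level sets of $s'$ in $M$ are translates of $(1-\tau)F$, and the target volume element is $\sigma^{d-1}ds'\,d\omega$. By (8), this part contributes density at most
$$(1+\delta)\frac{a_F|F|}{\lambda\|\theta_e\|_{X*}}\,\varepsilon\sigma^{1-d}\varphi_{d-1}(\omega).\tag{11}$$

At the same point, the two components at the gate give
$$\frac{p_\sigma}{\varepsilon\sigma^{1-d}\varphi_{d-1}(\omega)}\ge\exp\Big(-\frac{s'^2|q_e|^2}{2\sigma^2}-\frac{s'\langle q_e,\omega\rangle}\sigma\Big)\Big(w_ie^{-bs'/\sigma^2}+w_je^{bs'/\sigma^2}\Big).$$
For $|s'|\le\sigma^{3/2}$, the right side is at least $2\sqrt{w_iw_j}-o(1)$, by the inequality of arithmetic and geometric means. For $\sigma^{3/2}<|s'|\le\eta$, it tends to infinity uniformly, since $\eta|q_e|^2\le b$. By (7), the sum of (11) over the crossings of $e$ is at most $(1-c)p_\sigma$.

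Finally, the ordinary cores of color $i$ are mapped within $O(\sigma)$ of $x_i$. Their density is at most $(1+\delta)(w_i-\operatorname{vol}\Delta_i)$ times that of $\mathcal N(x_i,\sigma^2I_d)$. By (7), this too is at most $(1-c)p_\sigma$. The regions occupied by different gates and modes are disjoint for small $\sigma$. This proves (10).

**Step 5: Supplying the remainder.** Put $f=\bar p/p_\sigma$ and
$$h_i(\xi)=w_i\big(1-f(x_i+\sigma\xi)\big).$$
The images of the measures $h_i\gamma$ under $\xi\mapsto x_i+\sigma\xi$ add up to the density $p_\sigma-\bar p$. Each $h_i$ is tame, by (10) and the bound $|\nabla\log p_\sigma|=O(\sigma^{-2})$ on bounded sets.

Prisms and junctions have total volume $O(\tau)$. Within $O(\sigma)$ of $x_i$, the $i$th component makes up a fraction $1-o(1)$ of $p_\sigma$. Hence $\int h_i\,d\gamma\to\operatorname{vol}\Delta_i$. The numbers
$$\delta_i=\int h_i\,d\gamma-(1-\tau)^d\operatorname{vol}\Delta_i$$
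thus tend to zero, and they sum to zero by conservation of mass.

Let $\Omega_i\subset\mathbb R^d$ be the latent region corresponding to the $i$th end core. On it define
$$\xi(z)=\psi^{-1}(\mathsf K(t))\in\mathcal O,\qquad t=\frac{\psi(z')}{\varrho(1-\tau)}.$$
By lemma B.1, $\xi$ sends $\gamma|_{\Omega_i}$ to a multiple of $\gamma|_{\mathcal O}$.

Its derivative is bounded uniformly in $\sigma$. To see this, let $H=|\psi'|\circ\psi^{-1}$, which increases on $(0,1]$. The differential of $\mathsf K_j$ involves only coordinates with $t_l\le t_j$, and $\mathsf K_j\ge t_j\ge\psi(z'_j)$. Therefore $|\nabla_z\mathsf K_j|\le CH(\mathsf K_j)$, which says that $|\nabla\xi_j|\le C$.

The boundary of $\Omega_i$ corresponds to the base of $\Delta_i$. There $\xi\in\partial\mathcal O$, and
$$\mathsf E(\xi)=\beta(\xi)=\mathbf 1-\mathsf K(t)=S\in\partial\mathcal O\cap[0,1]^d.\tag{12}$$

The map $\mathsf E\circ\xi$ is a smooth local diffeomorphism on a dense open set, also at $\tau=0$. Choose a fixed small ball in $\Omega_i$ on which it is a diffeomorphism, with uniform bounds for small $\tau$. Let $\zeta_i$ be a smooth bump in that ball with $\int\zeta_i\,d\gamma=1$, and put
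$$\gamma'=\Big(1+\sum_i\delta_i\zeta_i\Big)\gamma.$$
By lemma B.3, the image of $\gamma'|_{\Omega_i}$ under $\mathsf E\circ\xi$ has a tame density relative to $\gamma$. Its mass is exactly $\int h_i\,d\gamma$. Let $T_i$ send it to $h_i\gamma$, as in lemma B.2(b). Define
$$g_1=\begin{cases}x_i+\sigma\,T_i\circ\mathsf E\circ\xi&\text{on }\Omega_i,\\ G\circ\kappa&\text{elsewhere.}\end{cases}$$

By (12), $g_1$ is continuous. It is locally Lipschitz on each of finitely many closed pieces, and hence locally Lipschitz. On $\Omega_i$, its derivative is at most $e^{O(1/\sigma)}=o(1/\varepsilon)$. With (9), this gives $\mathcal S(g_1)\le(\lambda+o(1))/\varepsilon$.

The image of $\gamma'$ under $g_1$ has density $\bar p+(p_\sigma-\bar p)=p_\sigma$. Precompose with the map from $\gamma$ to $\gamma'$ of lemma B.2(a), and let $\lambda$ decrease to $\Lambda_{r_*}$. □

### B.4 Matching the Two Bounds

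*Proof of theorem 3.1.* Parallel slabs, labeled by a lift of a spanning tree of $\Gamma$, show that $\Lambda_{r_*}<\infty$.

For positivity, take a component of the graph of short edges, and let $W\in(0,1)$ be its weight. Every path leaving its colors uses a gate. By (1), every layout has $\sum_eP_e\ge c_ZI(W)$. Thus $\Lambda_r>0$. Theorems 3.2 and 3.3 give the remaining inequalities.

By the nerve theorem (Hatcher, 2002, Corollary 4G.3), $U_r$ is homotopy equivalent to the nerve of its balls. Under this equivalence, a closed walk of $\Gamma$ corresponds to the same walk in the nerve. Its contractibility depends only on the edges and triangles of the nerve. These are the pairs and triples of modes whose smallest enclosing radius is less than $r$.

Without resonance, they are the same at $r_*$ and at slightly larger $r$. The components of $\Gamma_r$ and $\Gamma_{r_*}$ are then isomorphic covers of $\Gamma$, so $\Lambda_r=\Lambda_{r_*}$. □

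### B.5 The Three Models

*Proof of corollary 4.1.* Every path between colors on opposite sides of $e$ uses a lift of $e$. By (1), $P_e\ge c_ZI(W)$. For equality, lift a spanning tree of $\Gamma$, take an optimal half-space of measure $W$, and subdivide each side among its colors. Hence $\Lambda_r=c_ZI(W)/c_e$ for all $r>b$, and theorem 3.1 applies.

For the max norm of the Jacobian, $c_Z=1/\sqrt d$ and $\|\theta_e\|_{X*}=\|\theta_e\|_1$. □

*Proof of corollary 4.2.* All pairs are gates of capacity $2/N$. The circumradius is $\ell\sqrt{(N-1)/(2N)}<r_*$. For $r\ge r_*$, the set $U_r$ is therefore star-shaped, and $\Gamma_r=\Gamma$.

Milman & Neeman (2022) proved that, for $2\le N\le d+1$, the Voronoi cells of a centered regular simplex minimize the total interface area among partitions into $N$ sets of equal Gaussian measure. Here $N\le n+1\le d+1$.

The distributional Laplacian of $\max_iz_i$ on $\mathbb R^N$ is $\sqrt2$ times surface measure on its interfaces. Gaussian integration by parts thus shows that the minimum area is $A_N=\mathbb E\max_iZ_i/\sqrt2$.

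Every interface loads at least one gate, so some load is at least $A_N/\binom N2$. The Voronoi layout with direct paths attains this value. Hence $\Lambda_r=A_N/(N-1)$. □

*Proof of corollary 4.3.* The graph $\Gamma$ is a cycle of $N$ gates, each of capacity $2/N$. The circumradius $R=\ell/(2\sin(\pi/N))$ exceeds $r_*$. For $b<r\le R$, the projection of $U_r$ to the plane of the polygon misses its center. By the winding number, each component of $\Gamma_r$ is an infinite path. Index its labels by $\mathbb Z$.

In any layout, the numbers $t_k=\gamma(\bigcup_{v\le k}A_v)$ rise from $0$ to $1$ in steps of at most $1/N$. Some $t_k$ is therefore within $1/(2N)$ of $1/2$. Every path from a label at most $k$ to a label above $k$ uses the edge $(k,k+1)$. By (1), some load is at least $I(\frac{N-1}{2N})$.

Conversely, cut the latent space into parallel slabs at the quantiles in
$$(0,1)\cap\Big(\frac{N-1}{2N}+\frac1N\mathbb Z\Big),$$
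and label the slabs consecutively. For even $N$, the two outer slabs share a color and have measure $1/(2N)$ each. In all cases, each color has measure $1/N$ and each gate is used at most once. The largest load is $I(\frac{N-1}{2N})$. Hence $\Lambda_r=\frac N2I(\frac{N-1}{2N})$. □

## C Discussions

**Resonance.** For resonant modes, theorem 3.1 gives the order of $\mathcal S_\sigma$ but may leave a gap between the constants. The hypothesis cannot simply be dropped. Take the four corners of a square, with equal weights and Euclidean norms. A product of one-dimensional maps has steepness $\sigma e^{\ell^2/8\sigma^2}$. Projecting to one coordinate and applying the bound of Salmona et al. (2022) shows that this is optimal. The proof of corollary 4.3, however, gives $\sqrt{2\pi}\Lambda_{r_*}\approx1.90$. We do not determine the constant for general resonant modes.

**Regularity.** The lower bound covers all Lipschitz generators, including smooth and invertible ones. The generators constructed here are Lipschitz and may fold the latent space. We do not know whether diffeomorphisms always attain the same constant.

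**Scope.** The modes, weights and dimensions are fixed as $\sigma\to0$, and we claim no uniformity of the error in these parameters. The results concern what a generator can represent. Whether GAN training finds a layout of least congestion is a separate question.
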